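# Representation at a Constant Price: Sharp Bounds for Comment Ranking under Mallows Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that highlights $k$ comments may want them to score well and to satisfy justified representation (JR). Revel et al. (2025) bound the price of JR when each user approves the top $\tau$ items of a ranking drawn from a mixture of $\gamma$ Mallows models. Their bound can become vacuous when the groups are dispersed. We show that no assumption on dispersion is needed. For all $\tau\ge2$ and $\gamma<k$, with high probability in a large population, the price of JR for every scoring rule is at most
$$\frac{1}{1-(1-1/\tau)^{\tau-1}}\cdot\frac{k}{k-\gamma}.$$
The leading constant decreases from $2$ to $e/(e-1)$ as $\tau$ grows, and it is optimal for every $\tau$. We also sharpen the earlier bound at low dispersion, and give a polynomial-time algorithm that approaches the optimal constant when $\gamma=o(k)$.

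## 1 Introduction

Online discussions can support public deliberation when the comments that people see are constructive and reflect the range of opinion. Revel et al. (2025) combine these aims by maximizing a quality score subject to justified representation. The factor by which this constraint lowers the score is the *price of JR*.

The price is unbounded in general, so Revel et al. study clustered populations. If users split into $\gamma<k$ groups, each unanimous about some comment, the price is at most $k/(k-\gamma)$. Their main theorem replaces unanimity by a Mallows mixture. It reserves enough seats to cover nearly every user, which can take more than $k$ seats when opinions vary within groups.

How much can disagreement within groups cost? We show that it costs at most a factor of two. Our contributions are as follows.

1. **A bound at every dispersion.** We prove the bound in the abstract, for arbitrary reference rankings, mixing proportions and dispersions (§4).
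2. **Optimality.** The constant cannot be lowered for any $\tau\ge2$. No constant exists for $\tau=1$, or for the stronger axiom EJR+ (§4).
3. **A sharper bound at low dispersion.** We improve the logarithmic term in the earlier theorem and show that the new term is necessary (§5).
4. **An algorithm.** A greedy rule with pruning approaches the optimal constant when $\gamma=o(k)$, using only the ballots (§6).

## 2 Related work

JR is due to Aziz et al. (2017). Bredereck et al. (2019) introduced justifying sets, which meet the JR requirement with possibly fewer than $k$ items. Elkind et al. (2022) studied the price of JR for social welfare. For external quality scores, Boehmer et al. (2026) show that standard axioms can forfeit almost all quality, while weaker "reciprocal" axioms retain three quarters of it. We keep the standard axiom and restrict the distribution of ballots.

The closest result is Theorem 3 of Revel et al. (2025), recalled in §3.3. We know of no later improvement. We use their reduction from small justifying sets to a low price and, in §5, their device of reserving each group's favorite items.

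Elkind et al. (2023) treat a single population that approves every item independently with the same probability $p$. They show that justifying sets of size $s$ appear at the threshold $p(1-p)^s=1/k$, and that $\lceil k/2\rceil$ items suffice with high probability. Maximizing their threshold over $p$ gives about $k/e$, so our limiting constant is implicit in that symmetric case. Mixtures require another argument, because groups overlap and weight the items differently.

We use a local optimality argument, as in the analysis of local-search PAV by Aziz et al. (2018). Our main new tool is an inequality for the probability that a ballot meets a set exactly once. It holds for all conditional Poisson, or rejective, samples (Hájek, 1964). The union bound over committees in §6 is standard; see Kehne (2026) for its use in finding proportional committees from samples.

## 3 Problem Setting

### 3.1 Model

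There are $n$ users and $m$ items, of which $k\le m$ are selected. A Mallows model with reference ranking $\sigma$ and dispersion $\phi\in[0,1]$ gives a ranking $\pi$ probability proportional to $\phi^{\operatorname{inv}(\pi,\sigma)}$, where $\operatorname{inv}$ counts the pairs ordered differently.

Each user $u$ independently joins group $i\in[\gamma]$ with probability $\lambda_i$ and draws a ranking from the model $(\sigma_i,\phi_i)$. The ballot $A_u$ consists of its first $\tau\le m$ items. We write $A$ for a generic ballot.

### 3.2 Justified Representation

A set $J$ is *justifying* if, for every item $c$, fewer than $n/k$ users have $c\in A_u$ and $A_u\cap J=\emptyset$. A justifying set of size $k$ *satisfies JR*.

A set $J$ of size $k$ satisfies *EJR+* (Brill and Peters, 2023) if, for all $c\notin J$ and $j\in[k]$, fewer than $jn/k$ users have $c\in A_u$ and $|A_u\cap J|<j$.

### 3.3 The Price of Justified Representation

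A scoring rule $f$ gives each item a nonnegative score, which may depend on the ballots. Scores add over sets. The price of JR on an instance $\mathcal I$ is
$$P(\mathcal I,f)=\frac{\max\{f(S):|S|=k\}}{\max\{f(S):S\text{ satisfies JR}\}},$$
with $0/0=1$. A justifying set of size at most $q<k$ extends to a JR set containing the $k-q$ best items. Its existence therefore implies
$$P(\mathcal I,f)\le\frac{k}{k-q}\qquad\text{for every }f.\tag{1}$$

Let $\phi_{\max}=\max_i\phi_i$, and put
$$p=\frac{1+\phi_{\max}+\dots+\phi_{\max}^{\tau-1}}{1+\phi_{\max}+\dots+\phi_{\max}^{m-1}},\qquad L=\ln\frac1{1-p}.$$
Theorem 3 of Revel et al. states that (1) holds with probability at least $1-\delta$ when $q$ equals
$$q_0=\gamma\left\lceil\frac{\ln(k/\delta)}{L}\right\rceil .$$
It gives no bound when $q_0\ge k$.

## 4 The Price of JR at Arbitrary Dispersion

We begin with no restriction on the mixture. Appendix A contains all proofs. Define
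$$\rho=\rho_\tau=(1-1/\tau)^{\tau-1},\qquad C_\tau=\frac1{1-\rho_\tau}.$$
Thus $C_2=2$, $C_3=9/5$, and $C_\tau$ decreases to $e/(e-1)\approx1.58$.

**Theorem 1.** *Let $\tau\ge2$, $\gamma<k$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $n\ge8k\varepsilon^{-2}\ln(4k\tau/\delta)$. For every mixture of $\gamma$ Mallows models, with probability at least $1-\delta$ there is a justifying set of size at most*
$$\rho(1+\varepsilon)k+(1-\rho)\gamma .$$
*On this event, every scoring rule satisfies*
$$P(\mathcal I,f)\le C_\tau\,\frac{k}{(1-\varepsilon)k-\gamma},$$
*provided the denominator is positive. If $\varepsilon$ is small enough in terms of $k,\gamma,\tau$, then $P(\mathcal I,f)\le C_\tau k/(k-\gamma)$.*

Neither the price nor the required number of users depends on $m$ or on the dispersions. For example, take $m=100$, $k=10$, $\gamma=2$, $\tau=25$ and $\delta=0.05$. At $\phi_{\max}=1$ we have $q_0=38>k$. With $\varepsilon=1/4$ and $n\ge13{,}000$, Theorem 1 gives a justifying set of at most five items, and hence a price of at most $2$, at every dispersion.

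The proof chooses a set that balances its size against the share of users left uncovered. Apart from a few reserved items, each chosen item is then the *only* approved choice of about $n/k$ users or more. Within a Mallows group, we bound how many users can approve exactly one chosen item. This lets us charge group $i$ at most $\rho(1+\varepsilon)k\lambda_i+1-\rho$ seats, however the groups overlap.

The constant is optimal, and the restrictions to $\tau\ge2$ and to JR are both necessary. Set $\rho_1=1$.

**Theorem 2.** *Fix $\tau\ge1$ and $\eta\in(0,1)$, and let $\gamma$ and $k-\gamma$ be sufficiently large. For each statement below, there are a mixture of $\gamma$ Mallows models and a $0/1$ scoring rule for which it holds with probability tending to one as $n\to\infty$.*

*(a) The price of JR is at least $\dfrac1{1-\rho_\tau+\eta}\cdot\dfrac k{k-\gamma}$.*

*(b) The analogous price of EJR+ is at least $\dfrac1\eta\cdot\dfrac k{k-\gamma}$.*

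For each $\tau\ge2$, the worst large-population price of JR is therefore $(C_\tau+o(1))\,k/(k-\gamma)$ as $\min(\gamma,k-\gamma)\to\infty$, whatever the ratio $\gamma/k$.

## 5 The Price of JR at Low Dispersion

Homogeneous groups need fewer seats. We reserve the first $s$ items of each reference ranking and apply the preceding argument to the users who remain. Below, $s$ ranges over the nonnegative integers, $0^0=1$, and $\ln^+x=\max(0,\ln x)$.

**Theorem 3.** *(a) Under the hypotheses of Theorem 1, put $x_s=(1+\varepsilon)k(1-p)^s$. With probability at least $1-\delta$ there is a justifying set of size at most*
$$q=\min_s\Big\{\gamma s+\big\lfloor\min\{x_s,\ \rho x_s+(1-\rho)\gamma\}\big\rfloor\Big\}.$$
*If $p<1$, then*
$$q\le\frac\gamma L\Big(1+\ln^+\frac{kp}\gamma\Big)+3\gamma.\tag{2}$$

*(b) For every $n$, with probability at least $1-\delta$ there is a justifying set of size at most*
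$$q'=\min_s\Big\{\gamma s+\max\big\{0,\lceil k(1-p)^s/\delta\rceil-1\big\}\Big\}.$$

Taking $s=q_0/\gamma$ shows that $q'\le q_0$ always, and that $q\le q_0$ when $\delta<1/2$. Bound (2) replaces $\ln(k/\delta)$ by $\ln(kp/\gamma)$. The next result shows that this term is necessary as $m\to\infty$, where $p$ tends to $1-\phi_{\max}^\tau$.

**Proposition 1.** *Let $\phi\in(0,1)$, $p=1-\phi^\tau$ and $L=\tau\ln(1/\phi)$, and suppose $kp>\gamma$. For all large $m$, there is a mixture of $\gamma$ Mallows models of dispersion $\phi$ in which, with probability tending to one as $n\to\infty$, every justifying set has at least $\gamma\lceil\ln(kp/\gamma)/L\rceil$ items.*

## 6 An Algorithm

The set in Theorem 1 is defined from the parameters of the mixture. The following variant of GreedyCC needs neither these parameters nor $\gamma$.

1. Start with $T=\emptyset$. While some item is approved by at least $n/(\rho k)$ users who approve nothing in $T$, add it to $T$. Let $V$ be the users who approve nothing in the final $T$.
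2. Start with $S=\emptyset$, and apply either move while one is available:
   - add an item approved by at least $n/k$ users of $V$ who approve nothing in $S$;
   - delete an item $c\in S$ if fewer than $n/k$ users of $V$ have $A_u\cap S=\{c\}$.
3. Complete $T\cup S$ to size $k$ with the highest-scoring remaining items.

**Theorem 4.** *Let $\tau\ge2$. The algorithm runs in polynomial time and always returns a JR set. If $n\ge2\varepsilon^{-2}\big(k\ln(2m+1)+\ln(1/\delta)\big)$, then with probability at least $1-\delta$ its score is at least a fraction $1-\rho-\varepsilon-2\gamma/k$ of the unconstrained optimum.*

## 7 Discussion

Replacing unanimous groups by Mallows groups multiplies the worst-case price of JR by at most $C_\tau\le2$. In this model a small number of groups suffices for a constant price, even when their members disagree widely.

**Limitations.** Theorem 1 needs a lower bound on $n$, and some such condition is unavoidable. Take $n=k$, $\phi=1$ and $m\to\infty$, and give positive scores to only $k$ fixed items. With high probability the ballots are disjoint and avoid these items, so every JR set scores zero. Our optimality result requires $\gamma$ and $k-\gamma$ to be large, and it uses scores that are independent of the ballots. We have not tested the algorithm on real data.

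**Future work.** It remains to find the best constant for a fixed small $\gamma$, and for particular scores such as diverse approval.

## References

- Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., and Walsh, T. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48, 2017.
- Aziz, H., Elkind, E., Huang, S., Lackner, M., Sánchez-Fernández, L., and Skowron, P. On the complexity of extended and proportional justified representation. *AAAI*, 2018.
- Boehmer, N., Dong, C., Kreisel, L., and Utke, M. Approval-based multiwinner voting with candidate qualities. arXiv:2609.08830, 2026.
- Bredereck, R., Faliszewski, P., Kaczmarczyk, A., and Niedermeier, R. An experimental view on committees providing justified representation. *IJCAI*, 2019.
- Brill, M. and Peters, J. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.
- Elkind, E., Faliszewski, P., Igarashi, A., Manurangsi, P., Schmidt-Kraepelin, U., and Suksompong, W. The price of justified representation. *AAAI*, 2022.
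- Elkind, E., Faliszewski, P., Igarashi, A., Manurangsi, P., Schmidt-Kraepelin, U., and Suksompong, W. Justifying groups in multiwinner approval voting. *Theoretical Computer Science* 969, 2023.
- Hájek, J. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics* 35, 1964.
- Kehne, G. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
- Revel, M., Milli, S., Lu, T., Watson-Daniels, J., and Nickel, M. Representative ranking for deliberation in the public sphere. *ICML*, 2025. arXiv:2503.18962.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Write $d=\tau-1\ge1$ and $\beta=1/\rho-1=(1+1/d)^d-1$. Note that $\beta\rho=1-\rho$.

A *weighted ballot*, or conditional Poisson sample, is a random $\tau$-set $A$ with
$$\Pr[A=X]=\Lambda^{-1}\prod_{c\in X}w_c,$$
where the weights are nonnegative and $\Lambda>0$ normalizes. We scale the largest weight to $1$ and fix an item $c_0$ of weight $1$, the *leader*. A weighted ballot conditioned on avoiding a set, when this has positive probability, is a weighted ballot on the other items.

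The first lemma is classical.

**Lemma 1.** *The top $\tau$ items of a Mallows ranking form a weighted ballot. For $\phi>0$, the item of reference rank $j$ has weight $\phi^{j-1}$.*

*Proof.* Suppose the top items have reference ranks $j_1<\dots<j_\tau$. There are $\sum_i(j_i-i)$ inversions between these items and the others. Summing over the internal orders of the two parts gives a factor independent of the $j_i$. For $\phi=0$, give weight $1$ to the first $\tau$ items and weight $0$ to the rest. ∎

We reduce weighted ballots to uniform ones by independent rounding. Let $M$ contain each item $c$ independently with probability $w_c$. Then $c_0\in M$ always, and for every family $\mathcal F$ of $\tau$-sets,
$$\Lambda\Pr[A\in\mathcal F]=\mathbb E\,\big|\{X\in\mathcal F:X\subseteq M\}\big|.\tag{3}$$
The number of $\tau$-subsets of a $t$-set that meet a given $s$-subset exactly once is
$$g(t,s)=s\binom{t-s}{d}.$$
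Let $h(t)=\max_{0\le s\le t}g(t,s)$ and $h(-1)=0$. The function $h$ is nondecreasing and vanishes for $t<\tau$.

**Lemma 2.** *We have*
$$1\le\beta\le\frac{7d+1}{4\tau}\le\frac{2d}\tau,\tag{4}$$
$$g(t,s)+\beta h(t-1)\le\binom t\tau\qquad(2\le s\le t),\tag{5}$$
$$h(t)+h(t-1)\le\binom t\tau\qquad(t\ge0).\tag{6}$$

*Proof.* The outer inequalities in (4) are immediate. The middle one is an equality for $d=1,2$. For $d\ge3$, the binomial theorem and $\sum_{j\ge4}1/j!<1/18$ give
$$\beta-1\le\frac{d-1}d\left[\frac12+\frac{(d-2)(4d-3)}{18d^2}\right]\le\frac{d-1}d\left[\frac12+\frac{d-2}{4\tau}\right]=\frac{3(d-1)}{4\tau}.$$
The second step reduces to $d^2-2d+6\ge0$. This proves (4).

For $1\le s\le t$,
$$g(t,s)-g(t,s-1)=\binom{t-s+1}{d}\frac{t+1-s\tau}{t-s+1}.\tag{7}$$
Hence $h(t)$ is attained at $s=\lfloor(t+1)/\tau\rfloor$.

The left side of (5) vanishes for $t\le\tau$. For $\tau=2$ it is at most $\lfloor t^2/4\rfloor+\lfloor(t-1)^2/4\rfloor=\binom t2$. So assume $\tau\ge3$ and $t>\tau$.

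*Case 1: $t\ge3\tau$.* If $t-s\ge d$ and $0\le j<d$, apply AM–GM to $ds$ and $d$ copies of $t-s-j$. This gives $s(t-s-j)^d\le(\rho/\tau)(t-j)^{d+1}$. Multiply over $j$, take $d$-th roots, and bound the geometric mean of the numbers $t-j$ by their average. We obtain
$$h(t)\le\frac\rho\tau\binom td\Big(t-\frac{d-1}2\Big).$$
The same bound holds with $t-1$ in place of $t$, so
$$\frac{h(t)+\beta h(t-1)}{\binom t\tau}\le\rho\Big(1+\frac{\tau}{2(t-d)}\Big)+\beta\rho\Big(1-\frac\tau{2t}\Big)=1+\frac{\rho\tau}2\Big(\frac1{t-d}-\frac\beta t\Big).$$
It thus suffices that $\beta\ge t/(t-d)$. For $d\ge3$, the first four terms of the binomial expansion give
$$\beta\ge1+\frac{(d-1)(2d-1)}{3d^2}\ge1+\frac d{2d+3}\ge\frac t{t-d},$$
where the middle step reduces to $d^3-7d+3\ge0$. For $d=2$ we have $\beta=5/4$, which suffices when $t\ge10$. For the remaining value $t=9$, we have $h(9)+\beta h(8)=45+\frac54\cdot30<84=\binom93$.

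*Case 2: $\tau<t<3\tau$.* Put $r=t-2$, $j=r-d\ge0$, $i=j-d$ and $b=\binom rd$. By (7),
$$g(t,s)\le g(t,2)=2b,\qquad h(t-1)=b\max\Big\{1,\frac{2j}{j+d}\Big\}.$$
Moreover,
$$\binom{r+2}\tau-2b=\binom r\tau+\binom r{d-1}=\frac{bZ}\tau,\quad\text{where}\quad Z=j+\frac{\tau d}{j+1}=2d+\frac{i(i+1)}{j+1}\ge2d.\tag{8}$$
If $j\le d$, then (5) follows from $\tau\beta\le2d$. If $j>d$, then $i\ge1$, and expansion gives
$$2(j+1)(j+d)Z-(7d+1)j(j+1)=\tau(d-i)(d-i-1)+2(i^3-i)\ge0.$$
By (4), this implies $Z\ge\tau\beta\cdot2j/(j+d)$, which proves (5).

Finally, (6) is trivial for $t=0$, and it follows from (5) when $h(t)$ is attained at some $s\ge2$. Otherwise $h(t)\le\binom{t-1}d$ and $h(t-1)\le\binom{t-1}\tau$, and Pascal's rule applies. ∎

Inequality (5) can fail at $s=1$. The next lemma bounds that failure by the slack at other values of $s$.

**Lemma 3.** *Fix $r\ge0$, and let $D_s=\binom{r+s}\tau-s\binom rd-\beta h(r+s-1)$ for $s\ge0$. Then $D_s\ge0$ for $s\ne1$. If $D_1<0$, then $\beta>1$ and*
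$$D_0\ge\frac{|D_1|}{\beta-1},\qquad D_s\ge(2s-3)|D_1|\quad(s\ge1).$$

*Proof.* For $s\ge2$, nonnegativity is (5). For $s=0$ it follows from $\beta\le2$ and $2h(r-1)\le\binom r\tau$, a consequence of (6).

Suppose $D_1=\binom r\tau-\beta h(r)<0$. Then $\beta>1$ and $r\ge\tau$. By (6),
$$(\beta-1)D_0+D_1=\beta\Big[\binom r\tau-h(r)-(\beta-1)h(r-1)\Big]\ge0.$$

The ratio $h(t)/\binom t\tau$ is nonincreasing for $t\ge\tau$, because a uniform $\tau$-subset of a $(t+1)$-set can be drawn by first deleting a uniform item. At $t=2d$ the ratio equals $\tau/(2d)\le1/\beta$. Hence $r<2d$.

Put $j=r-d\in[1,d-1]$ and $b=\binom rd$. By (7), $h(r)=bj/(j+d)$ and $h(r+1)=b$. Using (4) and (8),
$$\frac{\tau(D_1+D_2)}b\ge j+2d-\frac{(7d+1)(2j+d)}{4(j+d)}=\frac{(d-j)(d-j-1)+3j(j-1)}{4(j+d)}\ge0.$$
This proves the claim for $s=2$, and the claim for $s=1$ is an equality.

For $s\ge3$, first note that $\tau\beta\le2d$ gives
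$$|D_1|\le\frac{bj(d-j)}{\tau(j+d)}\le\frac b4 .$$
Apply (5) to the pair $(r+s,2)$, and use $\binom r{d-1}=bd/(j+1)\ge b$:
$$D_s\ge2\binom{r+s-2}d-sb\ge2\Big[b+(s-2)\binom r{d-1}\Big]-sb\ge(s-2)b.$$
Thus $D_s\ge4(s-2)|D_1|\ge(2s-3)|D_1|$. ∎

We can now prove the main inequality.

**Lemma 4.** *Let $A$ be a weighted ballot with leader $c_0$. Let $c$ be a heaviest item of a nonempty set $S$, and put*
$$z=\Pr[|A\cap S|\ne1],\qquad y=\Pr[|A\cap S|=1,\ c\notin A],\qquad U=\max_{S'}\Pr[|A\cap S'|=1,\ c_0\notin A].$$
*Then $z\ge\beta\min\{y,U\}$.*

*Proof.* Let $v=w_c$, and let $W$ be the total weight of $S\setminus\{c\}$. The variables $r=|M\setminus S|$ and $s=|M\cap S|$ are independent. By (3),
$$\Lambda z=\mathbb E\Big[\binom{r+s}\tau-s\binom rd\Big],\qquad\Lambda y=W\,\mathbb E\binom rd,\qquad\Lambda U\le\mathbb E\,h(r+s-1).$$
The two cases below do not depend on $r$. In each, we fix $r$ and take expectations over $s$.

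*Case 1: $v>1/\beta$ and $W<1/2$.* We show that $z\ge\beta y$. Values $r<d$ contribute nothing to $y$, so let $j=r-d\ge0$ and $b=\binom rd$. We have $\mathbb E\binom s2\ge vW$, and $vd\ge\tau/2$ by (4). Vandermonde's identity gives
$$\mathbb E\Big[\binom{r+s}\tau-sb\Big]\ge\binom r\tau+vW\binom r{d-1}\ge bW\Big[\frac{2j}\tau+\frac\tau{2(j+1)}\Big]\ge bW\Big(2-\frac2\tau\Big)\ge\beta bW.$$
The third step is AM–GM applied to $2(j+1)/\tau$ and its reciprocal.

*Case 2: $v\le1/\beta$ or $W\ge1/2$.* We show that $\mathbb E D_s\ge0$, which gives $z\ge\beta U$. By Lemma 3 we may assume $D_1<0$. Put $a=1/(\beta-1)\ge1$. Then $D_s\ge|D_1|Q(s)$, where $Q(0)=a$ and $Q(s)=2s-3$ for $s\ge1$.

Let $\theta=\prod_{c'\in S\setminus\{c\}}(1-w_{c'})$, so that $\theta\ge\max\{0,1-W\}$. For any weights in $[0,1]$,
$$\mathbb E Q(s)=2(v+W)-3+(a+3)(1-v)\theta\ge(2v-1)(2W-1)+(a-1)(1-v)\theta.\tag{9}$$
Three possibilities remain.

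- If $v\ge1/2$ and $W\ge1/2$, both terms on the right are nonnegative.
- If $v\ge1/2$ and $W<1/2$, then $v\le1/\beta=a/(a+1)$. Hence $(a-1)(1-v)\ge2v-1$. Since $\theta\ge1-2W$, the right side is nonnegative.
- If $v<1/2$, note that $\mathbb E Q(s)$ is affine in each weight, so its minimum over $[0,1/2]^S$ is attained at a vertex. At the zero vertex it equals $a$. At any other vertex the largest weight is $1/2$, and (9) shows that it is nonnegative. ∎

**Lemma 5.** *Let $A$ be drawn from a mixture of at most $\gamma$ weighted ballots, and let $K>0$. There is a set $J$ with $|J|\le\min\{K,\ \rho K+(1-\rho)\gamma\}$ such that*
$$\Pr[c\in A,\ A\cap J=\emptyset]\le1/K\qquad\text{for every item }c.\tag{10}$$

*Proof.* Let $K_i=K\lambda_i$, and let $U_i$ be the quantity $U$ of Lemma 4 for group $i$. Call group $i$ *anchored* if $K_iU_i\le\rho(K_i-1)$. Let $T$ be the set of leaders of anchored groups. Choose $J\supseteq T$ to minimize
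$$|J|+K\Pr[A\cap J=\emptyset].$$
Adding an item cannot lower this quantity, which proves (10). To bound $|J|$, assume $J\neq\emptyset$.

Write $x_{ic}=\Pr_i[A\cap J=\{c\}]$, where $\Pr_i$ refers to group $i$. Deleting an item $c\in J\setminus T$ cannot lower the quantity either, so $\sum_iK_ix_{ic}\ge1$. Hence $\sum_i\min\{1,K_ix_{ic}\}\ge1$. It follows that $|J|\le\sum_i\chi_i$, where
$$\chi_i=\mathbf 1[i\text{ is anchored}]+\sum_{c\in J\setminus T}\min\{1,K_ix_{ic}\}.$$
It suffices to show that $\chi_i\le\min\{K_i,\ \rho K_i+1-\rho\}$.

If $i$ is anchored, then $K_i\ge1$ and its leader lies in $T$. Therefore
$$\chi_i\le1+K_iU_i\le\rho K_i+1-\rho\le K_i.$$

If $i$ is not anchored, apply Lemma 4 to group $i$ with $S=J$. Clearly $\chi_i\le K_i(1-z)\le K_i$. If $z\ge\beta U_i$, then
$$\chi_i\le K_i-\beta K_iU_i\le K_i-\beta\rho(K_i-1)=\rho K_i+1-\rho.$$
Otherwise $z\ge\beta y$. Let $x=x_{ic}$ for the heaviest item $c$ used in Lemma 4. Since $z=1-x-y$, we get $y\le\rho(1-x)$. Thus
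$$\chi_i\le\min\{1,K_ix\}+K_iy\le(1-\rho)+\rho K_ix+\rho K_i(1-x)=\rho K_i+1-\rho.\qquad∎$$

*Proof of Theorem 1.* Apply Lemmas 1 and 5 with $K=(1+\varepsilon)k$. The set $J$ does not depend on the sampled ballots. Put $\mu_c=k\Pr[c\in A,\ A\cap J=\emptyset]$. Then $\mu_c\le1/(1+\varepsilon)\le1-\varepsilon/2$ and $\sum_c\mu_c\le k\tau$.

By the Chernoff bound, the probability that at least $n/k$ users approve $c$ and nothing in $J$ is at most
$$(\mu_ce^{1-\mu_c})^{n/k}\le e\mu_c\exp\big(-(n/k-1)\varepsilon^2/8\big).$$
Here we used $n\ge k$ and $\mu e^{1-\mu}\le e^{-(1-\mu)^2/2}$ on $[0,1]$. Summing over $c$, the set $J$ fails to be justifying with probability at most $4k\tau e^{-n\varepsilon^2/(8k)}\le\delta$.

Since $\rho\le1-\rho$, we have $k-|J|\ge(1-\rho)\big((1-\varepsilon)k-\gamma\big)$, and (1) gives the first price bound. For small enough $\varepsilon$, the bound on $|J|$ has the same integer part as $\rho k+(1-\rho)\gamma$. Then $k-|J|\ge(1-\rho)(k-\gamma)$, which gives the second. ∎

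### A.2 Proof of Theorem 2

Put $\alpha=\eta/4$. Fix an integer $B$ such that $\xi=e^{-1/\sqrt B}(1-e^{-\sqrt B})$ satisfies $\xi^\tau>1-\alpha$. Assume $\gamma\ge B$ and $k-\gamma\ge B/\alpha$. For an integer $\ell$ chosen below, put $N=B\ell$ and $\phi=e^{-1/(\ell\sqrt B)}$. In both parts $\ell\to\infty$, and so $\phi\to1$, as $k-\gamma\to\infty$.

The instance is as follows.

- There are $k$ *spare* items of score $1$. All other items have score $0$.
- There are $\gamma-B$ groups of dispersion $0$, each of proportion $(k+1)/k^2$. Each approves its own $\tau$ *private* items.
- There is a set $\mathcal C$ of $N$ *contested* items, divided into $B$ blocks of size $\ell$.
- The other $B$ groups have dispersion $\phi$. They share equally the remaining proportion, which is at least $(k-\gamma)/k$. The $i$-th of them ranks the contested blocks first, in cyclic order starting from block $i$.

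With probability tending to one, every JR set contains at least $\gamma-B$ private items.

In each of the last $B$ groups, rescale the weight at rank $j$ to $(1-\phi)\phi^{j-1}$. These weights are at most $1-\phi$ and sum to at most $1$. Summing over ordered tuples of distinct items gives, for any set $R$,
$$\Pr\nolimits_i[A\subseteq R]\ge\big(w_i(R)-\tau(1-\phi)\big)_+^\tau.\tag{11}$$
Each block takes each of the $B$ positions once. The weight of any contested item, averaged over these groups, is therefore at least
$$\frac{1-\phi}B\sum_{j=1}^B\phi^{j\ell}\ge\frac{\phi^\ell(1-\phi^N)}{N}=\frac\xi N,\tag{12}$$
where we used $1-\phi^\ell\le\ell(1-\phi)$.

*(a)* Take $\ell=\lfloor(1-\alpha)\tau\rho(k-\gamma)/B\rfloor$. Let $R\subseteq\mathcal C$ have density $x=|R|/N\ge1-(1-\alpha)/\tau$. Then $x\ge\alpha$ and $x^{\tau-1}\ge\rho$. By (11), (12) and Jensen's inequality, for large $k-\gamma$,
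$$\Pr[A\subseteq R]\ge\frac{k-\gamma}k\,x^\tau\Big(\xi-\frac{\tau(1-\phi)}\alpha\Big)^\tau>\frac{k-\gamma}k(1-\alpha)x^\tau.$$
Averaging over $R$, some $c\in R$ satisfies
$$\Pr[c\in A,\ A\subseteq R]\ge\frac{\tau\Pr[A\subseteq R]}{xN}>\frac{(1-\alpha)\tau\rho(k-\gamma)}{kN}\ge\frac1k.$$
There are finitely many such $R$. By the law of large numbers, with probability tending to one, every JR set meets all of them. It then contains more than $(1-\alpha)N/\tau\ge(1-\alpha)^2\rho(k-\gamma)-B$ contested items. Its score is at most
$$(1-\rho+2\alpha)(k-\gamma)+2B\le(1-\rho+\eta)(k-\gamma),$$
while the unconstrained optimum is $k$.

*(b)* Take $\ell=\lfloor(1-\alpha)(k-\gamma)/B\rfloor$. For a contested item $c$, the count behind (11) gives
$$\Pr\nolimits_i[c\in A]\ge\tau w_i(c)\big(1-\phi^N-\tau(1-\phi)\big)_+^{\tau-1}.$$
By (12), for large $k-\gamma$,
$$\Pr[c\in A]\ge\frac{k-\gamma}k\cdot\frac\tau N\big(\xi-\tau(1-\phi)\big)^\tau>\frac\tau k.$$
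If $c$ is not selected, each of its supporters approves at most $\tau-1$ selected items. So, with probability tending to one, every EJR+ set contains all of $\mathcal C$. Its score is at most $k-(\gamma-B)-N\le\alpha(k-\gamma)+2B\le\eta(k-\gamma)$. ∎

### A.3 Proof of Theorem 3

Let $T_s$ be the union of the first $\min(s,m)$ items of each reference ranking. Then $|T_s|\le\gamma s$, and
$$\theta_s:=\Pr[A\cap T_s=\emptyset]\le(1-p)^s.$$
This is the estimate in Lemma 2 of Revel et al. (2025), and it has a short proof from our Lemma 1. It is trivial for a group with $\phi=0$. For $\phi>0$, a ballot conditioned on missing the first $j$ reference items is a Mallows ballot on the other $m-j$ items. The first of these takes position $t$ with probability proportional to $\phi^{t-1}$. It is therefore approved with probability
$$\frac{1+\dots+\phi^{\tau-1}}{1+\dots+\phi^{m-j-1}}\ge p,$$
because this ratio is nonincreasing in $\phi$ and nondecreasing in $j$.

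*(a)* Fix a minimizing $s$. If $\theta_s=0$, then $T_s$ is almost surely justifying. Otherwise, apply Lemma 5 to the mixture conditioned on $A\cap T_s=\emptyset$, with $K=(1+\varepsilon)k\theta_s\le x_s$. The union of $T_s$ and the resulting set has size at most $q$. It satisfies (10) for the original mixture with $K=(1+\varepsilon)k$. The Chernoff argument for Theorem 1 now applies unchanged.

For (2), take $s=\lceil\ln^+(kp/\gamma)/L\rceil$. Since $\rho(1+\varepsilon)\le1$ and $L\le p/(1-p)$,
$$\rho x_s\le k(1-p)^s\le\gamma/p\le\gamma(1+1/L).$$
Adding $\gamma s+(1-\rho)\gamma$ gives (2).

*(b)* Fix a minimizing $s$, and let $t=\max\{1,\lceil k(1-p)^s/\delta\rceil\}$. By Markov's inequality, with probability at least $1-\delta$ fewer than $tn/k$ users miss $T_s$. While the set is not justifying, add an item that covers at least $n/k$ new users. This happens at most $t-1$ times. ∎

### A.4 Proof of Proposition 1

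Let $t=\lceil\ln(kp/\gamma)/L\rceil$, so that $p(1-p)^{t-1}>\gamma/k$. Take equal proportions, and let the reference rankings begin with disjoint segments of length $H=\lfloor m/\gamma\rfloor$.

Suppose $J$ contains fewer than $t$ items of segment $i$. In decreasing order, the weights of the remaining items of that segment are at least $\phi^{t-1},\dots,\phi^{H-1}$. Let $c$ be the heaviest of them.

Let $\Lambda_\infty$ be the normalizer for the infinite weight sequence $1,\phi,\phi^2,\dots$. It bounds the actual normalizer from above. In that sequence, the $\tau$-sets whose largest weight is $\phi^{t-1}$ have total weight $(\phi^{(t-1)\tau}-\phi^{t\tau})\Lambda_\infty$. Hence, uniformly in $J$ as $H\to\infty$,
$$\Pr[c\in A,\ A\cap J=\emptyset]\ge\frac{p(1-p)^{t-1}-o(1)}\gamma>\frac1k.$$
Fix a large $m$. By the law of large numbers, with probability tending to one no such $J$ is justifying. Every justifying set then contains at least $t$ items of each segment. ∎

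### A.5 Proof of Theorem 4

Stage 1 ends with $|T|\le\rho k(n-|V|)/n$. In Stage 2, consider the nonnegative integer
$$n|S|+k\,|\{u\in V:A_u\cap S=\emptyset\}|,$$
which is initially at most $kn$. Additions do not increase it, and deletions decrease it. At most $k$ additions occur in a row, so the running time is polynomial.

When no addition is available, $T\cup S$ is justifying. When no deletion is available,
$$\frac nk|S|\le|\{u\in V:|A_u\cap S|=1\}|.\tag{13}$$
In particular $|T|+|S|\le k$, so the output satisfies JR.

We next show that every weighted ballot and every set $S$ satisfy
$$\Pr[|A\cap S|=1]\le\rho+(1-\rho)\Pr[c_0\in A].\tag{14}$$
A set containing each item independently with probability $1/\tau$ meets a given $\tau$-set exactly once with probability $\rho$. Hence $h(t-1)\ge\rho\binom{t-1}\tau$ for $t\ge1$. Using (5) for $s\ge2$ and Pascal's rule for $s\le1$, we obtain
$$h(t)\le\binom t\tau-(1-\rho)\binom{t-1}\tau=\rho\binom t\tau+(1-\rho)\binom{t-1}d.$$
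Taking $t=|M|$ and applying (3) proves (14).

Now fix disjoint sets $T,S$ with $|T|+|S|\le k$. For a user $u$ with $A_u\cap T=\emptyset$, let $c_u$ be the first item outside $T$ in the reference ranking of $u$'s group, and put
$$Y_u=\mathbf 1[|A_u\cap S|=1]-\rho-(1-\rho)\mathbf 1[c_u\in A_u].$$
For other users put $Y_u=0$. These variables are independent and lie in $[-1,1]$. Applying (14) to each group conditioned on missing $T$ gives $\mathbb E Y_u\le0$.

There are at most $(2m+1)^k$ pairs $(T,S)$. By Hoeffding's inequality, with probability at least $1-(2m+1)^ke^{-n\varepsilon^2/2}\ge1-\delta$, all of them satisfy $\sum_uY_u\le\varepsilon n$.

Apply this to the pair found by the algorithm. The items $c_u$ take at most $\gamma$ values, and by Stage 1 each is approved by fewer than $n/(\rho k)$ users of $V$. With (13), this gives
$$|S|\le\rho k|V|/n+\beta\gamma+\varepsilon k.$$
Therefore $|T|+|S|\le(\rho+\varepsilon)k+2\gamma$. The output contains $k-|T|-|S|$ highest-scoring items, which proves the claim. ∎
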